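\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title{Exact Adaptive Observation without a Canonical Form: A Lipschitz Filter under Finite-Order Excitation and an Obstruction to Analytic Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive observers that recover physical states under finite excitation usually rest on an exact regression equation derived from a canonical form. We show that the need for this form depends on the regularity of the filter. The systems considered are smooth and control-affine, with arbitrary smooth dependence on unknown parameters. Their inputs are bounded, their trajectories stay in a known compact set, and their excitation has a known finite order and level: over a short window, the output separates trajectories at least like a power of the window length. An explicit finite-dimensional, globally Lipschitz and exponentially stable filter, started from zero, then returns the state and the parameters exactly at every positive time of the excitation interval. Under noise and disturbances the error grows at most linearly. The noise gain, in a discounted $L_2$ norm, is within a factor $2+\epsilon$ of a worst-case lower bound for estimators with unlimited memory. For analytic systems and inputs, finite excitation and distinguishability imply finite-order excitation on an initial interval. Two converse results are proved. For linear systems that are affine in measured scheduling signals, analytic in the parameters and controllable at zero scheduling, an analytic filter can be exact near an experiment ending at the origin only if the system embeds, for generic parameters, in an observer canonical form. For smooth nonanalytic inputs, finite excitation and distinguishability do not in general suffice for any finite-dimensional observer that depends continuously on the data.
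\end{abstract}

\section{Introduction}

Control and diagnosis need the physical state of a plant, which often has to be reconstructed while its parameters are unknown and the excitation lasts only for a limited time. Once the excitation has ended, no later measurement corrects the parameter estimates. Whatever the observer has stored by then must therefore be exact.

The standard source of exactness is a regression equation generated by filters. Kreisselmeier \cite{kre} obtained one from the observer canonical form. Generalized parameter estimation-based observers (GPEBO) \cite{gpebo}, combined with dynamic regressor extension and mixing (DREM) \cite{drem}, extended the method to state-affine systems and to finite excitation. Glushchenko and Lastochkin \cite{src} used it to reconstruct the physical state of linear time-invariant systems, removing singularities by multiplication with powers of a scalar regressor; see also \cite{gl2,gl3}. Their observer works in the original coordinates, but its regression equation still comes from the canonical form, and perturbations and time-varying parameters are left in \cite{src} for further research. The recent algebraic observers of \cite{yoz} are exact in finite time and likewise need a state-affine model.

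The methods for other systems fall into three groups.

The first group converges asymptotically. It includes high-gain designs \cite{gho,farza,bt}, which need the observability or excitation to persist. Under finite excitation one can store regressors computed from estimated states, but the stored equation then has a residual, and only ultimate boundedness is guaranteed unless that residual vanishes \cite{tag}.

The second group uses an infinite-dimensional record. Moving horizon observers \cite{mm} store past signals. The transformations of \cite{ba} depend on the input history. So do those in the general solvability result for parameter estimation-based observers \cite{yfo}, whose criterion also uses the whole output record.

The third group is exact in finite time by means of non-Lipschitz corrections \cite{lev,bpa}, with error bounds that are fractional powers of the noise level. For systems linear in the unmeasured state, unbounded gains \cite{hk}, delays \cite{ek} and resets \cite{kj} are also used.

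This leaves a basic question: can an ordinary differential equation with a Lipschitz right-hand side produce an exact regression equation when there is no canonical form? We prove that it can, under three assumptions:
\begin{enumerate}
\item[\textbf{A1.}] the input is bounded, and the state and parameters stay in a known compact set;
\item[\textbf{A2.}] the system is smooth and affine in the input;
\item[\textbf{A3.}] the excitation has a known finite order and level from the moment the filter starts.
\end{enumerate}
The design has three steps:
\begin{enumerate}
\item[\textbf{S1.}] Iterated Lie derivatives of the output are collected into a vector. Its dynamics are linear except in the last block.
\item[\textbf{S2.}] An information filter is started from zero. Its missing last-block term is computed from the filter's own state by an exact penalty formula.
\item[\textbf{S3.}] The state and parameters are read from the filter by a static mapping.
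\end{enumerate}
Step S2 is circular, and the inversion it involves is singular at the initial time. The key point is that, if enough derivatives are taken in S1, the weight of the last block vanishes faster than the inverse blows up. The loop is then globally Lipschitz, and the exact signal is its unique solution (Theorem~\ref{t1}).

The ingredients are known. The expansion in S1 is that of Fliess \cite{fliess}. Besan\c{c}on and \c{T}iclea \cite{bt} combined a related immersion with a Kalman-like high-gain observer; theirs is the closest asymptotic design. The zero-initialized information filter is used for state-affine systems in \cite{yoz}, and the penalty formula is McShane's \cite{mcs}. We know of no earlier combination of them that is exact.

The filter is not analytic, and in general it cannot be. For the scheduled linear systems of Section~\ref{rigid}, a locally exact analytic filter exists if and only if the system has an observer canonical form (Theorem~\ref{t2}). Polynomial filters such as those of \cite{src} thus already fail for a second-order plant with one unknown parameter. Theorem~\ref{t3} shows that A3 cannot simply be replaced by finite excitation.

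Section II states the problem, and Section III relates A3 to familiar conditions. Section IV contains the theorems, Section V an example, and Section VI the conclusion. Proofs are collected in the Appendix.

\textbf{Notation and Definitions.} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $[v]_j$ for the $j$th entry of $v$, $M^+$ for the pseudoinverse, and $\nabla$ for the Jacobian. Smooth means $C^\infty$, and analytic means real analytic. The letter $c$ denotes positive constants that may change from line to line.

\begin{definition}
A regressor $\omega$ is finitely exciting (FE) over $[0,t_e]$ if $\int_0^{t_e}\omega\omega\T\,dt$ is positive definite.
\end{definition}

\section{Problem Statement}

Let $x\in\R^n$ be the physical state, $\theta\in\R^{n_\theta}$ the unknown parameters, and $\chi=\col(x,\theta)$. For $t\ge0$ the system is
\begin{equation}\label{sys}
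\dot\chi=\sum_{i=0}^m u_if_i(\chi)+d,\qquad y=h(\chi)+\nu,\qquad u_0\equiv1,
\end{equation}
where the $\theta$-components of the $f_i$ are zero. Only $u\in\R^m$ and $y\in\R^{n_y}$ are measured. The noise $\nu$ and the disturbance $d$ are measurable and bounded, and $d$ may include parameter drift. Measured scheduling signals are counted among the inputs.

\begin{assumption}\label{a1}
The input is measurable with $|u|\le U$, and $\chi(t)\in\K=\mathcal X\times D_\theta$ for all $t$. The bound $U$ and the compact set $\K$ are known.
\end{assumption}

\begin{assumption}\label{a2}
The mappings $f_i$ and $h$ are known, smooth, and bounded together with each of their derivatives.
\end{assumption}

Boundedness can always be arranged by changing the mappings outside a neighborhood of $\K$. Let $Y(s;t,\chi')$ be the output at time $s$ of the solution with $d=0$, $\nu=0$ and input $u$ that takes the value $\chi'$ at time $t$.

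\begin{assumption}\label{a3}
The excitation has \emph{order} $k\in\{1,2,\dots\}$ and \emph{level} $\alpha>0$ over $(0,t_e]$, where $t_e\le\infty$. That is, for all finite $t\in(0,t_e]$, all $0<r\le\min\{t,1\}$ and all $\chi'\in\K$,
\begin{equation}\label{exc}
\int_{t-r}^t\bigl|Y(s;t,\chi')-Y(s;t,\chi(t))\bigr|^2ds\ \ge\ \alpha^2r^{2k}\,|\chi'-\chi(t)|^2 .
\end{equation}
\end{assumption}

We seek a finite-dimensional filter, globally Lipschitz in its state, and a static readout $\hat\chi=\col(\hat x,\hat\theta)$ such that
\begin{equation}\label{goal}
\nu=0,\ d=0\quad\Longrightarrow\quad \hat x(t)=x(t),\quad \hat\theta(t)=\theta\quad\text{for all }t\in(0,t_e].
\end{equation}
The error must also be bounded linearly in $\nu$ and $d$.

\section{Preliminaries}

Consider first a system $\dot\xi=\A(u)\xi$, $y=\Cc\xi$. The filter
\[
\dot P=-\A\T P-P\A+\Cc\T\Cc,\qquad \dot z=-\A\T z+\Cc\T y,\qquad P(0)=0,\quad z(0)=0,
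\]
gives the exact equation $z=P\xi$. If a nonlinearity $g$ is added to $\dot\xi$, then $\dot z$ needs the unmeasured term $Pg$. Substituting $P^{-1}z$ for $\xi$ in that term is singular at $t=0$.

The singularity can be harmless. For $\dot x=f(x)$, $y=x$, the signal $z=tx$ obeys $\dot z=y+tf(z/t)$, and $tf(z/t)$ has the same Lipschitz constant in $z$ as $f$. When unmeasured states are present, the eigenvalues of $P$ vanish at different rates and this cancellation is lost. Section IV restores it.

Before that, we compare Assumption~\ref{a3} with the usual conditions.

\begin{definition}\label{dfe}
An \emph{experiment} on a finite interval $[0,t_1]$ consists of an initial value $\chi(0)$ and an input. It is \emph{FE} if the sensitivity regressor $\nabla_\chi Y(\cdot\,;0,\chi(0))\T$ is FE over $[0,t_1]$. It is \emph{distinguishing} if no other initial value in $\K$ gives the same undisturbed output on $[0,t_1]$.
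\end{definition}

For a smooth input, let $H_k(t,\chi')$ collect the derivatives $\partial_s^jY(s;t,\chi')$, $0\le j<k$, at $s=t$.

\begin{lemma}\label{l1}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(a)] Suppose that the first $k$ derivatives of $u$ are bounded and, for some $\beta>0$,
\begin{equation}\label{jet}
|H_k(t,\chi')-H_k(t,\chi(t))|\ge\beta|\chi'-\chi(t)|,\qquad 0<t\le t_e,\quad \chi'\in\K .
\end{equation}
Then Assumption~\ref{a3} holds with order $k$. The level depends only on the system, $\beta$ and the input bounds.
\item[(b)] Suppose that $u$ is analytic on $[0,t_1]$, and that $f_i,h$ are analytic on an open set containing the undisturbed solutions from $\K$ over $[0,t_1]$. If the experiment is FE and distinguishing, then Assumption~\ref{a3} holds for some $k,\alpha,t_e$. If this is true for every $\chi(0)\in\K$, one triple $k,\alpha,t_e$ serves for all of them, for a given bound on $d$.
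\item[(c)] Suppose that, for each $\theta$, there are coordinates $\zeta$ on a fixed neighborhood of $\mathcal X$ in which the undisturbed system has the triangular form of \cite{gho},
\[
\dot\zeta_j=\zeta_{j+1}+\phi_j(\zeta_1,\dots,\zeta_j,u,\theta),\qquad \zeta_{n+1}:=0,\qquad y=\zeta_1 .
\]
Let the coordinate change be bi-Lipschitz and the $\phi_j$ Lipschitz in $\zeta$, uniformly in $u$ and $\theta$. Then \eqref{exc} holds with $k=n$ and one $\alpha$ for every measurable input with $|u|\le U$, every $t>0$, and every $\chi'\in\K$ with the same $\theta$-component as $\chi(t)$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. The coordinates in (c) only serve to verify \eqref{exc}; the observer does not use them.

\section{Main Result}

\subsection{An exact Lipschitz observer}

Put $K=3k$. For words $w$ in the letters $0,\dots,m$ define
\[
\xi_\emptyset=h,\qquad \xi_{wi}=(\nabla\xi_w)f_i .
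\]
Let $\xi(\chi)\in\R^N$ collect the $\xi_w$ of length $|w|\le K$. Along \eqref{sys},
\begin{equation}\label{lift}
\dot\xi=\A(u)\xi+g(\chi,u)+\nabla\xi(\chi)\,d,\qquad y=\Cc\xi+\nu .
\end{equation}
Here $\Cc\xi=\xi_\emptyset$ and
\[
\begin{aligned}
(\A(u)\xi)_w&=\textstyle\sum_iu_i\xi_{wi},& g_w&=0,&&|w|<K,\\
(\A(u)\xi)_w&=0,& g_w&=\textstyle\sum_iu_i\xi_{wi}(\chi),&&|w|=K.
\end{aligned}
\]
Choose a forgetting rate $\lambda>0$ and set $\tau(t)=(1-e^{-\lambda t})/\lambda$. The proposed filter is
\begin{equation}\label{filt}
\begin{aligned}
\dot P&=-\lambda P-\A\T(u)P-P\A(u)+\Cc\T\Cc,\\
\dot z&=-\lambda z-\A\T(u)z+\Cc\T y+\mathcal G,\\
[\mathcal G]_j&=\min_{\chi'\in\K}\Bigl\{[Pg(\chi',u)]_j+\tau^k\,|P\xi(\chi')-z|\Bigr\},\qquad j=1,\dots,N,
\end{aligned}
\end{equation}
and the estimate is any point
\begin{equation}\label{read}
\hat\chi\in\arg\min_{\chi'\in\K}\bigl\{\xi\T(\chi')P\xi(\chi')-2z\T\xi(\chi')\bigr\}.
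\end{equation}
Only minimum values enter \eqref{filt}, and no minimizer is fed back. The filter contains no division, reset, delay or unbounded gain.

To state its properties, introduce
\[
\|v\|_t^2=\int_0^te^{-\lambda(t-s)}|v(s)|^2ds,\qquad
\sigma(t)=\inf_{\chi'\in\K\setminus\{\chi(t)\}}\frac{\|Y(\cdot\,;t,\chi')-Y(\cdot\,;t,\chi(t))\|_t}{|\chi'-\chi(t)|}.
\]

\begin{lemma}\label{l2}
Let Assumptions \ref{a1}--\ref{a3} hold, $P(0)=0$ and $0<\epsilon_0\le1/2$. For all sufficiently large $\lambda$, all $t\in(0,t_e]$ and all $\chi'\in\K$, the following hold with $\chi=\chi(t)$ and $\delta=\xi(\chi')-\xi(\chi)$:
\begin{gather}
\sigma\ge\tfrac12\alpha\tau^k,\qquad (\delta\T P\delta)^{1/2}\ge(1-\epsilon_0)\,\sigma\,|\chi'-\chi|,\label{i1}\\
|P\delta|\ge\tau^{2k+1}|\chi'-\chi|,\label{i2}\\
\bigl|P\bigl(g(\chi',u)-g(\chi,u)\bigr)\bigr|\le\tau^k|P\delta|.\label{i3}
\end{gather}
\end{lemma}

The proof is in the Appendix. Inequality \eqref{i3} is what makes the penalty in \eqref{filt} exact.

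\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\epsilon>0$. There are $\lambda_*$ and $c$, depending only on the system, $\K$, $U$, $k$, $\alpha$ and $\epsilon$, such that the following statements hold for $\lambda\ge\lambda_*$.
\begin{enumerate}
\item[(i)] The right-hand side of \eqref{filt} is globally Lipschitz in $(P,z)$, uniformly in time. Its solutions are bounded, and any two solutions driven by the same signals approach each other at the rate $e^{-\lambda t/2}$.
\item[(ii)] If $P(0)=0$, $z(0)=0$, $\nu=0$ and $d=0$, then $z=P\xi(\chi)$ on $[0,t_e]$ and \eqref{goal} is achieved. Moreover, the scalar regression equation
\begin{equation}\label{drem}
\mathcal Y(t)=\Delta(t)\chi(t),\qquad \Delta=\tau^{2k+1},\qquad
[\mathcal Y]_j=\min_{\chi'\in\K}\bigl\{\Delta[\chi']_j+|P\xi(\chi')-z|\bigr\},
\end{equation}
holds on $[0,t_e]$, and $\mathcal Y$ is globally Lipschitz in $(P,z)$.
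\item[(iii)] In general, for $t\in(0,t_e]$,
\begin{equation}\label{iss}
|\hat\chi(t)-\chi(t)|\le\frac{2+\epsilon}{\sigma(t)}\bigl(\|\nu\|_t+c\,\tau\|d\|_t\bigr)+\frac{c\,e^{-\lambda t/2}}{\sigma^2(t)}\bigl(|P(0)|+|z(0)|\bigr).
\end{equation}
\item[(iv)] Fix $t\in(0,t_e]$ and the input. Suppose that some mapping of the entire record has error at most $G\|\nu\|_t$ for every noise and every undisturbed solution that ends in $\K$ at time $t$. Then $G\ge1/\sigma(t)$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. When $t_e=\infty$, the bound \eqref{iss} gives exponential convergence from every filter state and linear gains with respect to noise, disturbances and parameter drift. When $t_e<\infty$, exactness continues provided the system is observable for known $\theta$.

\begin{corollary}\label{c1}
Let Assumptions \ref{a1}--\ref{a3} hold with $t_e<\infty$. Suppose that, for $t>t_e$, inequality \eqref{exc} holds for those $\chi'$ with the same $\theta$-component as $\chi(t)$, as in Lemma~\ref{l1}(c). Start \eqref{filt} from zero and freeze it at $t_e$. At that time start from zero a second filter \eqref{filt}, built for the output $\col(h,\theta)$ and driven by $\col(y,\hat\theta(t_e))$, and use its readout for $t>t_e$.

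For sufficiently large forgetting rates, $\nu=0$ and $d=0$ imply $\hat\chi(t)=\chi(t)$ for all $t>0$. If $\theta$ is constant, then $|\hat\chi(t)-\chi(t)|\le c(\sup|\nu|+\sup|d|)$ for $t\ge t_e+1$.
\end{corollary}

\begin{remark}
Equation \eqref{drem} has the form that DREM delivers in \cite{src}. Here it is obtained directly for the physical variables, without a canonical form or a known inverse of the parameterization.
\end{remark}

\begin{remark}
The construction is explicit but expensive. One has $N=n_y\sum_{j=0}^{3k}(m+1)^j$, and the minimizations over $\K$ are generally nonconvex. They are static, however: they involve neither stored signals nor integration of the model.
\end{remark}

\subsection{Analytic filters require a canonical form}\label{rigid}

The filters of \cite{src} are polynomial once their exponential weights are included among the states. To see how far such filters can go, consider the scheduled linear system
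\begin{equation}\label{lpv}
\dot x=A(\theta,\rho)x+B(\theta)u,\qquad y=Cx,\qquad A(\theta,\rho)=A_0(\theta)+\sum_{i=1}^{n_\rho}\rho_iA_i(\theta).
\end{equation}
The inputs $\rho,u$ are measured, measurable and bounded. The parameter ranges over an open convex set $D$, on which $A_i$ and $B$ are analytic.

An \emph{analytic filter} is a system $\dot z=\F(z,\rho,u,y)$, $z(0)=z_0$, of any finite order, with $\F$ and $z_0$ independent of the experiment. The mapping $\F$ is analytic for $z$ in an open set and all $(\rho,u,y)$, and the solution exists along every experiment. A clock may be one of the states.

\begin{definition}\label{dex}
A filter is \emph{exact near} an experiment on $[0,t_e]$ with smooth inputs if there are an integer $j$ and a Lipschitz mapping $\mathcal H$ such that
\[
\col(x(t_e),\theta)=\mathcal H(z(t_e))
\]
for all experiments with smooth inputs that are close enough to the given one. Inputs are compared in the $C^j$ norm.
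\end{definition}

\begin{definition}
System \eqref{lpv} has an \emph{observer canonical form} if there are constant square matrices $F_i$ and analytic matrices $T(\theta),\Psi_i(\theta)$ such that
\begin{equation}\label{can}
T(\theta)A_i(\theta)=F_iT(\theta)+\Psi_i(\theta)C,\qquad i=0,\dots,n_\rho,\quad\theta\in D,
\end{equation}
and $T(\theta)$ has full column rank for some, hence for almost every, $\theta$.
\end{definition}

With $\rho_0=1$, the virtual state $\xi=T(\theta)x$ then satisfies
\begin{equation}\label{virt}
\dot\xi=F(\rho)\xi+\Psi(\theta,\rho)y+T(\theta)B(\theta)u,\qquad F=\textstyle\sum_i\rho_iF_i,\quad\Psi=\sum_i\rho_i\Psi_i .
\end{equation}
Thus the unknown parameters multiply measured signals only. The dimension of $\xi$ may exceed $n$. The classical form used in \cite{src} has $n_\rho=0$ and a shift matrix $F_0$.

\begin{theorem}\label{t2}
Let $(A_0(\theta),B(\theta))$ be controllable for all $\theta\in D$. Suppose that some FE experiment with smooth inputs ends at the origin, that is, has $x(t_e)=0$. The following are equivalent:
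\begin{enumerate}
\item[(a)] an analytic filter is exact near some experiment that ends at the origin;
\item[(b)] a polynomial filter is exact near some experiment that ends at the origin;
\item[(c)] system \eqref{lpv} has an observer canonical form.
\end{enumerate}
The implication (a)$\Rightarrow$(c) does not use the FE hypothesis. Under (c), a single polynomial filter is exact near every FE experiment with smooth inputs for which $T(\theta)$ has full column rank.
\end{theorem}

The proof is in the Appendix. No linearity of the filter is assumed in (a).

\subsection{Finite excitation alone is not sufficient}

Lemma~\ref{l1}(b) derives Assumption~\ref{a3} from finite excitation for analytic inputs. For smooth inputs the obstruction is not a feature of \eqref{filt}. Consider
\begin{equation}\label{bad}
\dot x_1=\rho_1x_2,\qquad\dot x_2=\theta\rho_2x_2+u,\qquad y=x_1,\qquad\theta\in[0,1].
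\end{equation}

\begin{theorem}\label{t3}
Let an observer for \eqref{bad} have a finite-dimensional state whose value at $t=2$ depends continuously on the record over $[0,2]$ in the uniform norm. Let its later estimates be determined by this value and the later record. Then there is an FE and distinguishing experiment on $[0,3]$, with smooth inputs continued by zero and a bounded trajectory, for which $\hat\theta(t)$ does not converge to $\theta$.
\end{theorem}

The proof is in the Appendix.

\section{Example}

The example is treated analytically. A unit mass is driven by a force $u$ and braked by a damper with a measured command $\rho$ and an unknown coefficient:
\begin{equation}\label{damp}
\dot x_1=x_2,\qquad\dot x_2=-\theta\rho x_2+u,\qquad y=x_1,\qquad\theta\in[1,2].
\end{equation}

\emph{No analytic filter.} The pair $(A_0,B)$ is controllable. The vector $v=\col(0,1)$ satisfies $Cv=0$ and $A_1v=-\theta v$, so \eqref{can} would give
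\[
F_1T(\theta)v=-\theta\,T(\theta)v .
\]
As $F_1$ has finitely many eigenvalues, $T(\theta)v$ vanishes identically. By Theorem~\ref{t2}, no analytic filter of any order is exact near an experiment ending at the origin.

\emph{A Lipschitz filter for the same task.} Let $\mathcal X=\{|x|\le1/4\}$ and $\rho=u=1$. Then $\ddot y=1-\theta x_2\ge1/2$ and
\[
\chi=\col\bigl(y,\ \dot y,\ -y^{(3)}/\ddot y\bigr).
\]
Hence \eqref{jet} holds with $k=4$, and it persists for inputs that are close in $C^4$. The experiment with $\theta=3/2$, $t_e=0.1$ and $x(t_e)=0$ is FE and stays in the interior of $\K$. By \eqref{drem}, filter \eqref{filt} is exact near it in the sense of Definition~\ref{dex}.

\emph{Discontinuous inputs.} Now let $\mathcal X$ be a compact subset of $\{x_2\ge1\}$, and allow any measurable inputs with $1\le\rho\le2$ and $|u|\le U$. Write $\chi'-\chi(t)=\col(v_1,v_2/r,v_3/r^2)$. For small $r$ and $0\le s\le1$, two integrations of \eqref{damp} show that the output difference at time $t-rs$ equals
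\[
v_1-v_2s-v_3\phi(s)+O(r|v|),\qquad\phi(0)=\phi'(0)=0,\quad\tfrac12\le\phi''\le c .
\]
Such functions $\phi$ form a compact subset of $C[0,1]$, and none of them is affine. The integral in \eqref{exc} is therefore at least $cr|v|^2\ge cr^5|\chi'-\chi(t)|^2$. Theorem~\ref{t1} applies with $k=3$: velocity and damping coefficient are reconstructed exactly at all positive times, as long as the trajectory remains in $\mathcal X$.

\section{Conclusion and Future Work}

For smooth control-affine systems with bounded inputs and trajectories, excitation of known finite order and level is enough for a finite-dimensional Lipschitz filter to reconstruct the physical state and parameters exactly, with linear error bounds. For the scheduled linear systems of Theorem~\ref{t2}, the canonical form is precisely what an analytic filter needs for the same task.

Three questions remain open: how small the filter can be, whether Theorem~\ref{t2} has a counterpart for nonlinear systems, and whether finite excitation by nonanalytic inputs suffices for the systems of Lemma~\ref{l1}(c).

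\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\emph{Proof of Lemma~\ref{l1}.} It suffices to prove \eqref{exc} for $r\le r_0$ with some $r_0>0$. The integral increases with $r$, so the remaining windows are covered by decreasing $\alpha$.

(a) Expand the output difference at $s=t$ to degree $k-1$. By \eqref{jet} and the equivalence of norms on polynomials of that degree, the Taylor polynomial has norm at least $c\beta r^{k-1/2}|\chi'-\chi(t)|$ in $L_2[t-r,t]$. The $k$th derivative of $Y$ is Lipschitz in $\chi'$, so the remainder has norm at most $cr^{k+1/2}|\chi'-\chi(t)|$. The first term dominates for small $r$.

(b) The outputs and their sensitivities are analytic in time. A vector annihilated by every $\nabla_\chi H_k(0,\chi(0))$ is thus annihilated by the sensitivity on all of $[0,t_1]$, and is zero by the FE condition. Hence this Jacobian is injective for some $k$. It follows that
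\begin{equation}\label{A0}
|H_k(t,\chi')-H_k(t,\chi'')|\ge\beta|\chi'-\chi''|
\end{equation}
for small $t$ and for $\chi',\chi''$ in an open ball $\mathcal B$ about $\chi(0)$. Increasing $k$ preserves this.

The open sets $\{\chi':H_k(0,\chi')\ne H_k(0,\chi(0))\}$ increase with $k$. They cover the compact set $\K\setminus\mathcal B$ because the experiment is distinguishing, so one of them covers it. By continuity, after decreasing $\beta$, inequality \eqref{A0} holds for all $\chi'\in\K$ and all $(t,\chi'')$ near $(0,\chi(0))$. Now (a) applies. A finite cover of $\K$ gives the uniform statement.

(c) For small $r$, both solutions stay in the coordinate neighborhood over $[t-r,t]$. Let $\tilde\zeta$ be their difference and put $v_j(s)=r^{j-1}\tilde\zeta_j(t-r+rs)$. Then $v_j'=v_{j+1}+O(r|v|)$ on $[0,1]$, with $v_{n+1}=0$. A chain of integrators is observable, so Gronwall's inequality gives $\int_0^1v_1^2\,ds\ge c|v(1)|^2$ for small $r$. The integral in \eqref{exc} is therefore at least $cr^{2n-1}|\tilde\zeta(t)|^2$. \hfill$\blacksquare$

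\medskip
\emph{Proof of Lemma~\ref{l2}.} In this proof and the next, constants are independent of $t$ and $\lambda$. Let $a\ge1$ bound both $|\A(u)|$ and the Lipschitz constant of $\sum_iu_if_i$. Let $L$ be a Lipschitz constant of $\xi$, and take $\lambda\ge4a$. Since
\[
\tfrac12\min\{t,1/\lambda\}\le\tau\le\min\{t,1/\lambda\},
\]
we have
\begin{equation}\label{A1}
\int_0^tr^je^{-\lambda r/4}dr\le c\,\tau^{j+1},\qquad0\le j\le2K+2 .
\end{equation}
Taking $r=\min\{t,1/\lambda\}$ in \eqref{exc} gives $\sigma\ge e^{-1/2}\alpha\tau^k$, which implies the first part of \eqref{i1}.

Let $\Phi(s,t)$ be the transition matrix of $\A(u)$ from time $t$ to time $s$. Then $|\Phi(s,t)|\le e^{a|t-s|}$ and
\begin{equation}\label{A2}
P(t)=\int_0^te^{-\lambda(t-s)}\Phi\T(s,t)\,\Cc\T\Cc\,\Phi(s,t)\,ds .
\end{equation}
The matrix $\A$ sends the block of words of length $j$ to the block of length $j-1$. If $v$ is supported in the block of length $K$, only the $K$-fold integral of the Peano--Baker series contributes to $\Cc\Phi v$. Therefore
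\begin{equation}\label{A3}
|\Cc\Phi(s,t)v|\le c\,|t-s|^K|v| .
\end{equation}

Let $\tilde Y(s)$ and $\tilde g(s)$ be the differences of $h$ and $g$ along the undisturbed solutions that end at $\chi'$ and $\chi$ at time $t$. Then $|\tilde g(s)|\le ce^{a(t-s)}|\chi'-\chi|$, and \eqref{lift} gives
\[
\tilde Y(s)=\Cc\Phi(s,t)\delta-\int_s^t\Cc\Phi(s,r)\tilde g(r)\,dr .
\]
By \eqref{A3}, the last term is at most $c(t-s)^{K+1}e^{a(t-s)}|\chi'-\chi|$. Taking the norm $\|\cdot\|_t$ and using \eqref{A1} and \eqref{A2}, we obtain
\[
(\delta\T P\delta)^{1/2}\ge\bigl(\sigma-c\tau^{K+3/2}\bigr)|\chi'-\chi| .
\]
As $\sigma\ge\alpha\tau^k/2$ and $\tau\le1/\lambda$, this proves \eqref{i1} for large $\lambda$.

Since $\delta\T P\delta\le L|\chi'-\chi|\,|P\delta|$, it follows that
\begin{equation}\label{A4}
|P\delta|\ge\frac{\alpha^2\tau^{2k}}{16L}\,|\chi'-\chi| ,
\end{equation}
which gives \eqref{i2} for large $\lambda$. Finally, \eqref{A1}--\eqref{A3} give
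\[
\bigl|P\bigl(g(\chi',u)-g(\chi,u)\bigr)\bigr|\le c\,\tau^{3k+1}|\chi'-\chi| .
\]
Comparison with \eqref{A4} proves \eqref{i3} once $16Lc/\lambda\le\alpha^2$. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{t1}.} (i) Each $[\mathcal G]_j$ is a minimum of functions with a common Lipschitz constant in $(P,z)$. This constant is independent of $\lambda$, because $\tau\le1$. The difference of two solutions thus satisfies, almost everywhere,
\begin{equation}\label{A5}
\tfrac{d}{dt}\bigl(|\tilde P|+|\tilde z|\bigr)\le-(\lambda-c)\bigl(|\tilde P|+|\tilde z|\bigr).
\end{equation}
Take $\lambda\ge2c$. Boundedness follows from the same estimate, since $\mathcal G$ vanishes at $(P,z)=0$ and $y$ is bounded.

(ii) Let $P(0)=0$, $z(0)=0$, and put $e=z-P\xi(\chi)$. Choosing $\chi'=\chi$ in \eqref{filt} gives $[\mathcal G]_j\le[Pg(\chi,u)]_j+\tau^k|e|$. For every $\chi'\in\K$, inequality \eqref{i3} gives
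\[
[Pg(\chi',u)]_j+\tau^k|P\delta-e|\ \ge\ [Pg(\chi,u)]_j-\tau^k|P\delta|+\tau^k\bigl(|P\delta|-|e|\bigr).
\]
Hence $\varrho=\mathcal G-Pg(\chi,u)$ satisfies $|\varrho|\le\sqrt N\tau^k|e|$. From \eqref{lift} and \eqref{filt},
\begin{equation}\label{A6}
\dot e=-\lambda e-\A\T e+\Cc\T\nu-P\,\nabla\xi\,d+\varrho,\qquad e(0)=0 .
\end{equation}
If $\nu=0$ and $d=0$, Gronwall's inequality yields $e\equiv0$ on $[0,t_e]$. The cost in \eqref{read} then equals $\delta\T P\delta$ plus a constant, so \eqref{i1} proves \eqref{goal}. By \eqref{i2}, the minimum in \eqref{drem} is attained at $\chi$. The Lipschitz property of $\mathcal Y$ follows as in (i).

(iii) Keep the zero initial conditions for now. Write the solution of \eqref{A6} as $e=e_1+e_2$, where $e_2$ is the response to $\varrho$. Using \eqref{A2} and changing the order of integration gives
\[
e_1(t)=\int_0^te^{-\lambda(t-s)}\Phi\T(s,t)\Cc\T\bigl(\nu(s)-v(s)\bigr)ds,\qquad
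v(s)=\int_s^t\Cc\Phi(s,r)\nabla\xi(\chi(r))\,d(r)\,dr .
\]
We have
\[
e^{-\lambda(t-s)/2}|v(s)|\le c\int_s^te^{-\lambda(r-s)/4}\,e^{-\lambda(t-r)/2}|d(r)|\,dr .
\]
Young's convolution inequality and \eqref{A1} give $\|v\|_t\le c\tau\|d\|_t$. Put $\eta(t)=\|\nu\|_t+c\tau\|d\|_t$. The Cauchy--Schwarz inequality and $|P|\le c\tau$ now yield
\begin{equation}\label{A7}
|b\T e_1|\le(b\T Pb)^{1/2}\eta\quad\text{for all }b\in\R^N,\qquad|e_1|\le c\,\tau^{1/2}\eta .
\end{equation}
Let $M(t)=\sup_{s\le t}e^{\lambda s/2}|e(s)|$. The bound on $\varrho$ and \eqref{A1} give $e^{\lambda t/2}|e_2(t)|\le c\tau^{k+1}M(t)$. Both $\tau$ and $e^{\lambda t/2}\eta$ are nondecreasing, so
\[
M\le c\,\tau^{1/2}e^{\lambda t/2}\eta+c\,\tau^{k+1}M .
\]
For large $\lambda$ the last term can be absorbed. Consequently
\begin{equation}\label{A8}
|e_2|\le c\,\tau^{k+3/2}\eta .
\end{equation}

Now allow arbitrary initial conditions, and let $\iota=e^{-\lambda t/2}(|P(0)|+|z(0)|)$. By \eqref{A5}, the cost in \eqref{read} differs from that of the zero-initialized filter by a function with Lipschitz constant at most $c\iota$ on $\K$. Below, $P$ and $e$ still refer to the zero-initialized filter.

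Put $\delta=\xi(\hat\chi)-\xi(\chi)$ and $S=(\delta\T P\delta)^{1/2}$. Comparing the costs at $\hat\chi$ and $\chi$, and using \eqref{A7}, we get
\[
S^2\le2\delta\T e+c\iota|\hat\chi-\chi|\le2\eta S+\bigl(2L|e_2|+c\iota\bigr)|\hat\chi-\chi| .
\]
By \eqref{i1}, $|\hat\chi-\chi|\le S/((1-\epsilon_0)\sigma)$. Together with \eqref{A8} and $\sigma\ge\alpha\tau^k/2$, this gives
\[
S\le\bigl(2+c\,\tau^{3/2}/\alpha\bigr)\eta+c\iota/\sigma .
\]
Choosing $\epsilon_0$ small and then $\lambda$ large proves \eqref{iss}.

(iv) Take $\chi'\in\K$ and feed the estimator the average of $Y(\cdot\,;t,\chi')$ and $Y(\cdot\,;t,\chi(t))$. For either solution, this record has noise of norm $\|\tilde Y\|_t/2$. Adding the two error bounds gives $|\chi'-\chi(t)|\le G\|\tilde Y\|_t$. Taking the infimum over $\chi'$ gives $G\sigma\ge1$. \hfill$\blacksquare$

\medskip
\emph{Proof of Corollary~\ref{c1}.} Let $\chi(t)=\col(x,\theta)$ and $\chi'=\col(x',\theta')$. Let $S$ be the $L_2[t-r,t]$ norm of the difference of the augmented outputs. Clearly $S\ge\sqrt r\,|\theta'-\theta|$. Comparison with the intermediate point $\col(x',\theta)\in\K$ gives
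\[
S\ge\alpha r^k|x'-x|-c\sqrt r\,|\theta'-\theta| .
\]
Hence the augmented system has excitation of order $k$ for all $t>t_e$. Its added output can be cut off outside a neighborhood of $D_\theta$ to meet Assumption~\ref{a2}. The noise in this output is $\hat\theta(t_e)-\theta$, which is bounded by Theorem~\ref{t1} for the first filter. Apply Theorem~\ref{t1} to the second filter. Its $\sigma$ is bounded away from zero for $t\ge t_e+1$ by \eqref{i1}. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{t2}.} The implication (b)$\Rightarrow$(a) is immediate. We prove (a)$\Rightarrow$(c) in four steps.

\emph{Step 1: a rank identity.} Along an experiment, linearize the plant and the filter with respect to $u$:
\[
\delta\dot x=A\,\delta x+B\,\delta u,\qquad
\delta\dot z=\F_yC\,\delta x+\F_z\,\delta z+\F_u\,\delta u .
\]
Let $W(t)$ be the reachability Gramian of this system over $[0,t]$, and $W_z(t)$ its $z$-block. The range of $W(t_e)$ consists of the variations $(\delta x,\delta z)(t_e)$ produced by smooth $\delta u$. Near the experiment in (a), the Lipschitz readout forces $\delta x(t_e)=0$ whenever $\delta z(t_e)=0$. Hence, near that experiment,
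\begin{equation}\label{A9}
\operatorname{rank}W_z(t_e)=\operatorname{rank}W(t_e).
\end{equation}

Experiments on $[0,t_e]$ that end at the origin are parameterized by $(\theta,\rho,u)$, since these determine $x(0)$. Let $r_*$ be the largest rank of $W(t_e)$ among them. The Gramian is continuous under bounded almost everywhere convergence of the inputs, so $r_*$ is attained with smooth inputs. It is also analytic along line segments in $(\theta,\rho,u)$, by analytic dependence of solutions on parameters. Thus $r_*$ is attained arbitrarily close, in any $C^j$ norm, to the experiment in (a). By \eqref{A9}, $W_z(t_e)$ has a nonzero principal minor of order $r_*$ there.

Set $u$ to zero on $[t_2,t_e]$, with $t_2<t_e$ close to $t_e$, and readjust $x(0)$ so that the experiment still ends at the origin. Then $x\equiv0$ on $[t_2,t_e]$, whatever $\rho$ is on that interval. By continuity, the same minor of $W_z(t_2)$ is nonzero. Denote its index set by $J$.

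\emph{Step 2: scaling the data to zero.} Keep $\rho$ fixed on $[0,t_2]$, replace $u$ by $\varepsilon u$ with $\varepsilon\in\R$, and let $\theta$ range over $D$. All these experiments are taken to end at the origin. The filter state $z_2=z(t_2)$, the matrix $W=W(t_2)$ and $\kappa=\det W_{JJ}$ are analytic in $(\theta,\varepsilon)$, and $\kappa\not\equiv0$. At $\varepsilon=0$ both $u$ and $y$ vanish, so
\begin{equation}\label{A10}
z_2(\theta,0)=\bar z\quad\text{does not depend on }\theta .
\end{equation}

For $j=1,\dots,n$, let $q_j$ be $\kappa$ times the $j$th unit vector of $\R^n$. Let $p_j$ have the $j$th column of $-\operatorname{adj}(W_{JJ})W_{Jx}$ in the positions $J$ and zeros elsewhere. Here the subscript $x$ denotes the plant indices. These vectors are analytic in $(\theta,\varepsilon)$.

Suppose $\kappa\ne0$. For every continuation of $\rho$,
\[
r_*\le\operatorname{rank}W(t_2)\le\operatorname{rank}W(t_e)\le r_* .
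\]
So the rows $J$ span the row space of $W$, and $\col(q_j,p_j)\T W=0$. Moreover, the rank does not grow after $t_2$. Consider the solution of
\begin{equation}\label{A11}
\dot z=\F,\qquad\dot p=-\F_z\T p,\qquad\dot q=-A\T(\theta,\rho)q-C\T\F_y\T p
\end{equation}
that starts at $(z_2,p_j,q_j)$, with $\F$ and its derivatives evaluated at $(z,\rho,0,0)$. Because the rank does not grow, it satisfies
\begin{equation}\label{A12}
B\T q+\F_u\T p=0\quad\text{almost everywhere on }[t_2,t_e],\text{ for every }\rho .
\end{equation}

\emph{Step 3: eliminating $q$.} Let $\rho^{(0)}=0$, let $\rho^{(i)}$ be the $i$th unit vector, and put $A^{(i)}=A(\theta,\rho^{(i)})$. Let $L_i$ be the Lie derivative along the $(z,p)$-equations of \eqref{A11} with $\rho=\rho^{(i)}$. These operators do not depend on $\theta$. They preserve the space $\mathcal O$ of functions analytic in $z$ and linear in $p$. Define
\[
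\gamma(z,p)=\col\bigl(L_0^l(\F_u\T p),\ L_0^l(\F_y\T p)\bigr)_{0\le l<n},
\]
with $\F_u,\F_y$ evaluated at $(z,0,0,0)$.

At any time $t\in[t_2,t_e)$, continue with $\rho=0$ and differentiate \eqref{A12} up to $n-1$ times. This expresses $B\T(A_0\T)^lq$, $l<n$, linearly in $\gamma$. By controllability, there is a matrix $\Lambda(\theta)$, analytic on $D$, such that
\begin{equation}\label{A13}
q(t)=\Lambda(\theta)\,\gamma(z(t),p(t))
\end{equation}
along every continuation. For $v\in\R^n$, put $\phi_v=v\T\Lambda(\theta)\gamma\in\mathcal O$.

If $v\in\ker C$, then \eqref{A11} gives $\frac d{dt}v\T q=-(A^{(i)}v)\T q$ under $\rho=\rho^{(i)}$. So $L_i\phi_v+\phi_{A^{(i)}v}$ vanishes at all points reached from $(z_2,p_j)$ before $t_e$. Use piecewise constant continuations and differentiate with respect to the lengths of the pieces at zero. For every word $w=i_1\cdots i_l$, with $L_w=L_{i_1}\cdots L_{i_l}$, this gives
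\begin{equation}\label{A14}
L_w\bigl(L_i\phi_v+\phi_{A^{(i)}v}\bigr)(z_2,p_j)=0,\qquad v\in\ker C .
\end{equation}
Equation \eqref{A13} at $t_2$ gives
\begin{equation}\label{A15}
\phi_v(z_2,p_j)=\kappa\,[v]_j,\qquad v\in\R^n .
\end{equation}
Both identities hold where $\kappa\ne0$, hence for all $(\theta,\varepsilon)$ by continuity.

\emph{Step 4: a realization independent of $\theta$.} Choose $\mu$ such that the coefficient $\kappa_\mu(\theta)$ of $\varepsilon^\mu$ in $\kappa$ is not identically zero. For $\phi\in\mathcal O$, let $\ell_{\theta,j}(\phi)$ be the coefficient of $\varepsilon^\mu$ in $\phi(z_2,p_j)$. By \eqref{A10}, it depends only on the $z$-derivatives of $\phi$ of order at most $\mu$ at $\bar z$. Thus all the functionals $\ell_{\theta,j}$ lie in one finite-dimensional space $\mathcal J$, in which they depend analytically on $\theta$.

We now use the shift construction of realization theory (cf.\ \cite{fk}). Let $\mathcal S$ be the space of real functions on words, with shifts $(S_is)(w)=s(wi)$. For $\ell\in\mathcal J$ and $\phi\in\mathcal O$, define $s[\ell,\phi]\in\mathcal S$ by
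\[
s[\ell,\phi](w)=\ell(L_w\phi),\qquad\text{so that}\qquad S_i\,s[\ell,\phi]=s[\ell,L_i\phi].
\]
Let $\mathcal V$ be the span of the $s[\ell,\phi]$ with $\ell\in\mathcal J$ and $\phi$ an entry of $\gamma$. It is finite-dimensional and independent of $\theta$. Fix a linear projection $\Pi$ of $\mathcal S$ onto $\mathcal V$, and set
\[
T(\theta)v=\bigl(s[\ell_{\theta,j},\phi_v]\bigr)_{j=1}^n\in\mathcal V^n,\qquad
F^{(i)}=-I_n\otimes(\Pi S_i|_{\mathcal V}).
\]
The matrix $T$ is analytic. By \eqref{A15}, the value of $T(\theta)v$ at the empty word is $\kappa_\mu(\theta)v$. So $T(\theta)$ is injective whenever $\kappa_\mu(\theta)\ne0$.

For $v\in\ker C$, identity \eqref{A14} says that $S_i\,s[\ell_{\theta,j},\phi_v]=-s[\ell_{\theta,j},\phi_{A^{(i)}v}]$. The right-hand side lies in $\mathcal V$ and is fixed by $\Pi$. Therefore $TA^{(i)}-F^{(i)}T$ vanishes on $\ker C$. It equals $\Psi^{(i)}C$ with the analytic matrix $\Psi^{(i)}=(TA^{(i)}-F^{(i)}T)C^+$. Subtracting the identity for $i=0$ from the others gives \eqref{can}.

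\emph{Proof of (c)$\Rightarrow$(b) and of the last assertion.} This direction follows the classical filtering method \cite{kre,gpebo}. Write \eqref{virt} as $\dot\xi=F(\rho)\xi+M(\rho,u,y)\psi(\theta)$, where $M$ is a known polynomial matrix and $\psi$ lists the entries of the $\Psi_i$ and $TB$. Use the polynomial filter
\[
\dot\Omega=F(\rho)\Omega+[\,0\ \ M\,],\quad\Omega(0)=[\,I\ \ 0\,],\qquad
\dot\Gamma=\varphi\varphi\T,\quad\Gamma(0)=0,
\]
where $\varphi=\col(y,\operatorname{vec}\Omega)$. With $\vartheta=\col(x(0),\theta)$ and $\eta(\vartheta)=\col(Tx(0),\psi)$, we have $\xi=\Omega\eta(\vartheta)$.

Fix an FE experiment with value $\vartheta^\circ$ and injective $T$. For $\vartheta'$ near $\vartheta^\circ$, define the analytic matrix $R(\vartheta')$ by the identity
\[
R(\vartheta')\varphi=y-CT^+(\theta')\,\Omega\,\eta(\vartheta')\quad\text{for all }y,\Omega .
\]
Every nearby experiment satisfies
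\begin{equation}\label{A16}
\Gamma(t_e)R\T(\vartheta)=0 .
\end{equation}
Along the fixed experiment, let $y'$ be the output for $\vartheta'$ under the same inputs. Subtracting \eqref{virt} for $\vartheta'$ from the equation of $\Omega\eta(\vartheta')$ gives
\[
R(\vartheta')\varphi=y-y'-CT^+(\theta')\tilde\xi,\qquad
\dot{\tilde\xi}=F\tilde\xi+\Psi(\theta',\rho)(y-y'),\quad\tilde\xi(0)=0 .
\]
This is a Volterra equation of the second kind for $y-y'$ with a bounded kernel. Gronwall's inequality and the FE condition give
\[
\operatorname{tr}\bigl(R(\vartheta')\Gamma(t_e)R\T(\vartheta')\bigr)\ge c\int_0^{t_e}|y-y'|^2dt\ge c\,|\vartheta'-\vartheta^\circ|^2 .
\]
Hence $\vartheta'\mapsto\Gamma(t_e)R\T(\vartheta')$ has an injective differential at $\vartheta^\circ$. Compose \eqref{A16} with a left inverse of this differential and apply the implicit function theorem. Near the fixed experiment, $\vartheta$ is then a smooth function of $\Gamma(t_e)$, and $x(t_e)=T^+\Omega\eta$ is a smooth function of the filter state. A cutoff makes the readout globally Lipschitz.

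Finally, take the FE experiment assumed in the theorem. Move $\theta$ slightly so that $T(\theta)$ is injective, and readjust $x(0)$ to keep $x(t_e)=0$. The FE condition is open, so (b) follows. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{t3}.} Let the observer have $n_z$ states. Let $b\ge0$ be smooth, supported in $(0,1)$, with unit integral. Take $x(0)=0$ and
\[
\rho_1(t)=b(t)+b(t-2),\qquad\rho_2(t)=b(t-1),\qquad u(t)=\rho_2(t)\,\pi\Bigl(\int_t^2\rho_2(s)\,ds\Bigr),
\]
where $\pi$ is a polynomial of degree at most $n_z$, close to the constant $1$. Then $y\equiv0$ on $[0,2]$, and
\[
x_2(2)=G_\pi(\theta):=\int_0^1e^{\theta s}\pi(s)\,ds,\qquad G_\pi'>0 .
\]
For an arbitrary initial value, the output over $[0,1]$ determines $x(0)$ linearly. The output over $[2,3]$ then determines $e^\theta x_2(0)+G_\pi(\theta)$. So all the experiments above are FE and distinguishing. Their states are constant for $t\ge3$.

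The record over $[0,2]$ does not depend on $\theta$. The observer state at $t=2$ is thus a continuous function of the $n_z+1$ coefficients of $\pi$. By invariance of domain, two different polynomials $\pi,\pi'$, as close to $1$ as we wish, give the same state.

The entire functions $G_\pi$ and $G_{\pi'}$ are different, since otherwise all moments of $\pi-\pi'$ would vanish. Choose $\theta\in[1/3,2/3]$ with $G_\pi(\theta)\ne G_{\pi'}(\theta)$. Both functions are uniformly close to the strictly increasing function $G_1$ on $[0,1]$. Hence there is $\theta'\in[0,1]$ with $G_{\pi'}(\theta')=G_\pi(\theta)$, and necessarily $\theta'\ne\theta$.

The experiments $(\pi,\theta)$ and $(\pi',\theta')$ have the same observer state at $t=2$ and the same record afterwards. They produce the same estimate, which cannot converge to both $\theta$ and $\theta'$. \hfill$\blacksquare$

\end{document}
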